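# Where the Curse of Many Agents Hides: Sharp Limits of Bellman Closedness for Mean Embedding Q-Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean embedding Q-iteration controls a large population by regressing Bellman targets in a reproducing kernel Hilbert space (RKHS). It escapes the curse of many agents provided that these targets stay in a fixed ball of the space. We ask whether any kernel has this property. For populations without common noise, we prove that a universal RKHS can be closed under the Bellman optimality operator only if the reachable populations form a set of dimension at most two, and that dimension two is attained. Observing only $N$ agents smooths the targets, and we determine the smallest radius, over all kernels, that holds one smoothed backup of every smooth linear reward. For agents with $q$ states, it is of order $1$ if $q\le3$, $\log N$ if $q=4$, and $N^{(q-4)/4}$ if $q\ge5$. For $d$-dimensional McKean–Vlasov agents, its logarithm is of order $N^{d/(2\beta+d)}$ under noise of smoothness $\beta$, and $(\log N)^{1+d/2}$ under Gaussian noise. Finally, we give a problem on which the algorithm converges at best logarithmically with every kernel, although the same data allow a polynomial rate.

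## 1 Introduction

In multi-agent reinforcement learning (MARL), the joint state space grows exponentially with the number of agents. When the agents are exchangeable, a central controller may replace the joint state by the distribution of individual states. The number of agents then disappears from the model, but the value function becomes a functional on a space of distributions.

Wang, Yang and Wang (2020) propose to learn this functional by mean-field fitted Q-iteration (MF-FQI), which runs kernel ridge regression on the mean embeddings of $N$ observed agents. Their error bound improves with $N$, a property they call the blessing of many agents. It rests on two conditions. The projected Bellman targets must lie in an RKHS ball whose radius $R$ is an absolute constant. In addition, a bias term must vanish, which they ensure by assuming that the RKHS is closed under the Bellman optimality operator.

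In single-agent problems, such conditions are usually justified by transition noise, which smooths the kink created by the maximum over actions. In a large population, independent noise averages out. The distribution moves deterministically, and the only remaining smoothing comes from observing finitely many agents. This raises the following question.

*Can an RKHS on populations be closed under the Bellman optimality operator, and how must its radius grow with the number of agents?*

**Our Contribution.** We answer this question for populations without common noise.

1. A closed universal RKHS exists only if the reachable set has covering dimension at most two. This needs no smoothness of the dynamics or the kernel, and it is sharp.
2. We determine how the smallest radius over all kernels grows with $N$. The bounds match up to constant factors for finite individual state spaces, and up to constants in the exponent for continuous ones. In the continuous case the growth is superpolynomial, and tolerating a small bias does not restore polynomial bounds.
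3. The obstruction affects the algorithm as well as its analysis. On a problem that is learnable from $\tilde O(\varepsilon^{-2})$ transitions, MF-FQI needs $\exp(\varepsilon^{-\Omega(1)})$ transitions with any kernel to return a policy that is $\varepsilon$-optimal at every population.

**Related Works.** The analysis of MF-FQI builds on two-stage distribution regression (Szabó et al., 2016), whose dependence on $N$ was improved by Bachoc et al. (2023). Other guarantees for learning with large populations use nets of the simplex (Gu et al., 2021), subsampled agents (Anand and Qu, 2024), or learned representations (Makkar et al., 2026). To our knowledge, no earlier work determines whether a kernel can meet the closedness condition, or with what radius.

Closedness is standard in batch reinforcement learning (Munos and Szepesvári, 2008; Chen and Jiang, 2019) and in its kernel versions (Yang et al., 2020). Long and Han (2022) prove lower bounds in an RKHS that come from distribution mismatch. Dong et al. (2020) show that Q-functions can be much more complex than the dynamics. Without a maximum over actions, Sobolev spaces are preserved by smooth invertible dynamics in every dimension (Köhne et al., 2025).

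The closest results are in approximation theory. Schölpple and Steinwart (2023) characterize embeddings into an RKHS by factorization through a Hilbert space, and they treat the classical smoothness spaces. Barron (1993) proves lower bounds for linear approximation of ridge functions by building Fourier modes from them, an idea that we reuse. ReLU ridge functions in dimension $D$ have Kolmogorov widths at least of order $n^{-3/(2D)}$ (Siegel and Xu, 2024; see also Bach, 2017), and the threshold $D=3$ for that family can be read from these widths. We need a version that is local and stable under sampling noise. We prove it with the ridgelet method (Candès, 1999; Ongie et al., 2020).

Our upper bounds adapt the multilevel telescoping of Bujok et al. (2015), where the variance exponent $3/2$ for a kink already appears, and the mixture over a net of Yang and Barron (1999). Our policy lower bound applies the sign-rank theorem of Forster (2002), a known tool against kernel methods (Kamath et al., 2020).

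**Notations.** We write $t_+=\max\{t,0\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\nu$ for the $L_2(\nu)$ norm. Positive constants $c,C$, including those implied by $\asymp$, may depend on the model. They never depend on $N$, $n$, $\varepsilon$ or the kernel.

## 2 Bellman Closedness in Mean-Field MARL

We first describe the population dynamics and the algorithm. We then define the quantities that we study.

### 2.1 Mean-Field Flows

Let $\mathcal S$ be a compact metric space of individual states. Let $\mathcal M$ be the set of probability measures on $\mathcal S$, with the weak topology. The controller has a finite action set $\mathcal A\supseteq\{0,1\}$, and we write $\mathcal X=\mathcal M\times\mathcal A$.

Without common noise, the next population is given by a continuous *flow* $F:\mathcal X\to\mathcal M$. Individual agents may be noisy and may interact. The *reachable set* is $\mathcal P=F(\mathcal X)$. For a reward $r$ and a discount factor $\gamma\in(0,1)$, the Bellman optimality operator is
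$$
TQ=r+\gamma\,V_Q\circ F,\qquad V_Q(p)=\max_{a\in\mathcal A}Q(p,a).
$$
Its fixed point is $Q^*$. We write $V^*=V_{Q^*}$, and $V^\pi$ for the value of a policy $\pi$.

### 2.2 Mean Embedding Q-Iteration

A *kernel* means a continuous positive semidefinite kernel $K$ on $\mathcal X$, normalized so that $K(x,x)\le1$. Its RKHS $\mathcal H(K)$ is separable. We denote its norm by $\|\cdot\|_K$, and set $\|f\|_K=\infty$ for $f\notin\mathcal H(K)$. The kernel is *universal* if $\mathcal H(K)$ is dense in $C(\mathcal X)$. After scaling, every continuous kernel on mean embeddings is a kernel in this sense.

MF-FQI receives $n$ independent tuples $(\hat p_i,a_i,r_i,\hat p_i')$. Here $(p_i,a_i)$ is drawn from a sampling distribution $\nu$ and $r_i$ is its reward. The measures $\hat p_i$ and $\hat p_i'$ are the empirical distributions of $N$ independent agents from $p_i$ and $F(p_i,a_i)$. The algorithm iterates
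$$
Q_{j+1}=\operatorname*{argmin}_{f\in\mathcal H(K)}\frac1n\sum_{i=1}^n\bigl(f(\hat p_i,a_i)-r_i-\gamma V_{\hat Q_j}(\hat p_i')\bigr)^2+\lambda\|f\|_K^2,\tag{2.1}
$$
where $\hat Q_j=\min\{Q_j,Q_{\max}\}$ and $Q_{\max}>0$. After $\kappa$ steps it returns a policy $\pi_\kappa$ that is greedy for $\hat Q_\kappa$. We break ties by the untruncated values $Q_\kappa$, and then in favor of the smaller action.

### 2.3 Closedness and the Bellman Radius

**Definition 2.1 (Closedness).** The space $\mathcal H(K)$ is *closed* if $TQ\in\mathcal H(K)$ whenever $Q\in\mathcal H(K)$ and $\|Q\|_\infty\le Q_{\max}$.

Let $\hat q_N$ be the empirical distribution of $N$ independent draws from $q$, and put $B_NV(q)=\mathbb E\,V(\hat q_N)$. For a fixed function $Q$, the target $r_i+\gamma V_Q(\hat p_i')$ has conditional mean $T_NQ(p_i,a_i)$, where
$$
T_NQ=r+\gamma\,(B_NV_Q)\circ F.
$$
Since $B_N$ smooths, one may hope that $T_N$ is well behaved even when $T$ is not.

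We test this on the simplest rewards, namely population averages. Let $\mathcal W$ be the set of functions $w:\mathcal S\times\mathcal A\to[-1,1]$. When $\mathcal S$ is a torus or a cube, we also require all derivatives of order at most $m$ to be bounded by one, where $m\ge1$ is any fixed integer. Put
$$
r_w(p,a)=\int w(s,a)\,p(\mathrm ds),\qquad V_w=V_{r_w}.
$$

**Definition 2.2 (Bellman Radius).** The Bellman radius with $N$ agents is
$$
R_N=\inf_K\ \sup_{w\in\mathcal W}\bigl\|(B_NV_w)\circ F\bigr\|_K .
$$
The radius at bias $\varepsilon$ is
$$
R(\varepsilon)=\inf_K\ \sup_{w\in\mathcal W}\ \inf\bigl\{\|f\|_K:\|f-V_w\circ F\|_\infty\le\varepsilon\bigr\}.
$$

The kernel may be tailored to the flow and to $N$ or $\varepsilon$, but not to the unknown reward. With reward $r_w$, we have $T_N^20-T_N0=\gamma(B_NV_w)\circ F$. A ball that holds just the first two iterates for every reward must therefore have radius at least $\gamma R_N/2$.

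The same quantity limits kernels on the joint state of a finite system.

**Proposition 2.3 ($N$-Player Systems).** Suppose that agents move independently by Markov kernels $P_a$, so that $F(p,a)=pP_a$. For $s\in\mathcal S^N$, let $M'$ be the empirical distribution of the next joint state. If a normalized continuous kernel on $\mathcal S^N\times\mathcal A$ gives norm at most $R$ to all the functions $(s,a)\mapsto\mathbb E[V_w(M')\mid s,a]$ with $w\in\mathcal W$, then $R\ge R_N$.

*Proof.* The argument is in §B.1. ∎

## 3 Main Results

We begin with exact closedness.

**Theorem 3.1 (Dimension Threshold).**

(i) If $\mathcal H(K)$ is closed for some universal kernel $K$, then $\mathcal P$ has covering dimension at most two.

(ii) Let $|\mathcal S|\in\{2,3\}$. Suppose that each $r(\cdot,a)$ is smooth and each $F(\cdot,a)$ extends to a smooth diffeomorphism between open subsets of $\mathbb R^{|\mathcal S|-1}$. Then some universal kernel satisfies $\|TQ\|_K\le C(1+\|Q\|_K)$ for all $Q\in\mathcal H(K)$.

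*Proof.* The argument is in §B.2. ∎

For example, take independent agents with invertible transition matrices and a reward $r_w$. A closed universal RKHS then exists if and only if each agent has at most three states. We next measure how the obstruction builds up with $N$.

**Assumption 3.2 (Finitely Many States).** We have $|\mathcal S|=D+1\ge2$. The set $\mathcal P$ has nonempty interior in the simplex, and $\min_{q\in\mathcal P}\min_{s\in\mathcal S}q(s)>0$.

This holds for independent agents whose transition matrices are positive, if one of the matrices is invertible. Define
$$
\rho_D(N)=\begin{cases}1,&D\le2,\\ \log N,&D=3,\\ N^{(D-3)/4},&D\ge4.\end{cases}
$$

**Theorem 3.3 (Radius for Finite State Spaces).** Under Assumption 3.2, $R_N\asymp\rho_D(N)$ for $N\ge2$. Moreover, for each $N$ there is a kernel with $\|(B_NV)\circ F\|_K\le C\rho_D(N)$ for all convex $1$-Lipschitz functions $V$ with $|V|\le1$.

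*Proof.* The argument is in §B.3. ∎

Mean embedding was introduced to handle continuous individual states, to which we now turn.

**Assumption 3.4 (McKean–Vlasov Agents).** The space $\mathcal S$ is the torus $\mathbb R^d/\mathbb Z^d$. An agent at $s$ in a population $p$ moves to $b(s,a,p)+\xi$. The map $b$ is continuous, and $b(\cdot,0,p)$ is a bijection for every $p$. The independent noise $\xi$ has a density $\varphi\ge\varphi_{\min}>0$ whose Fourier coefficients satisfy one of the following conditions.

- *Ordinary smooth noise:* $|\hat\varphi(k)|\asymp(1+|k|)^{-\beta}$ for some $\beta>d/2$. We then put $\ell(N)=N^{d/(2\beta+d)}$.
- *Gaussian noise:* $\hat\varphi(k)=e^{-\varsigma|k|^2}$ for some $\varsigma>0$. We then put $\ell(N)=(\log N)^{1+d/2}$.

The assumption covers a small Euler step of a McKean–Vlasov diffusion with Lipschitz drift and constant scalar volatility. Under it, $\mathcal P$ is an infinite-dimensional convex set (§B.4). By Theorem 3.1, no universal RKHS is closed.

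**Theorem 3.5 (Radius for Continuous State Spaces).** Under Assumption 3.4, for all sufficiently large $N$,
$$
\log R_N\asymp\ell(N).
$$
Moreover, for each such $N$ there is a kernel with $\|(B_NV)\circ F\|_K\le e^{C\ell(N)}\|V\|_\infty$ for all bounded measurable $V$.

*Proof.* The argument is in §B.4. ∎

On the logarithmic scale, one backup of a linear reward is thus as costly as a backup of an arbitrary bounded function. The same function $\ell$ governs the price of a small bias.

**Theorem 3.6 (Approximate Closedness).** Under Assumption 3.4, for all sufficiently small $\varepsilon$,
$$
c\,\ell\bigl(\varepsilon^{-1/(2m+3)}\bigr)\le\log R(\varepsilon)\le C\,\ell(\varepsilon^{-2}).
$$
In particular, $\log R(\varepsilon)\asymp\log^{1+d/2}(1/\varepsilon)$ for Gaussian noise, and $\log R(\varepsilon)=\varepsilon^{-\Theta(1)}$ for ordinary smooth noise.

*Proof.* The argument is in §B.4. ∎

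These results concern the hypotheses of the analysis. Our last theorem concerns the output of the algorithm.

**Theorem 3.7 (Slow Convergence of MF-FQI).** Let $\mathcal S=[0,1]^2$ and $\mathcal A=\{0,1\}$. Suppose that action $a$ moves each agent from $(x,y)$ to $(x,(y+2a)/3)$, and that rewards are observed without noise. Put $\alpha=5/2+m\log_23+\log_2(1/\gamma)$. There is a sampling distribution $\nu$ such that the following hold for all $n,N\ge2$.

(i) For every kernel, every $\lambda>0$, every $\kappa\ge1$ and every initialization, there is a reward $r_w$ with $w\in\mathcal W$ for which, with probability at least $1-1/n$,
$$
\|Q_\kappa-Q^*\|_\nu\ge c(\log n)^{-\alpha}\quad\text{and}\quad\|V^*-V^{\pi_\kappa}\|_\infty\ge c(\log n)^{-\alpha}.
$$
The second inequality also holds with any other sampling distribution in place of $\nu$.

(ii) There is an estimator that uses the same batch, knows neither the flow nor the reward, and makes both errors at most $C\sqrt{\log n/n}$ with probability at least $1-1/n$, for every $w\in\mathcal W$.

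*Proof.* The argument is in §B.5. ∎

The proof also applies to a fully observed system of $J=2^h-1$ agents. There, with any kernel, MF-FQI needs at least of order $2^{J/2}$ transitions to be $cJ^{-\alpha}$-optimal at every joint state with probability $1/2$ for every reward. This is the curse of many agents in its original exponential form.

**Phase Transition.** The radius has three regimes.

1. With at most three individual states, it is bounded in $N$.
2. With four states it grows like $\log N$. With $q\ge5$ states it grows like $N^{(q-4)/4}$.
3. With continuous states it grows faster than every power of $N$. For agents on a circle with Laplace noise, it is $\exp(\Theta(N^{1/5}))$.

The one-step bound of Wang et al. (2020) contains a term of order at least $R\lambda^2$ and requires $\lambda$ to be at least of order $1/n$. In the third regime, replacing $T$ by $T_N$ therefore cannot make a bound of that form small for all rewards at any batch size polynomial in $N$.

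## 4 Limitation and Future Work

The main theorem of Wang et al. (2020) is conditional, and our results delimit its conditions without contradicting it. Their model also allows random transitions of the population. We do not treat such common noise, which can supply additional smoothing.

Three quantitative questions remain. The upper bound in Theorem 3.3 covers backups of convex functions and their differences, and we have not shown that all later iterates of $T_N$ obey it. Theorem 3.6 does not identify the power of $\varepsilon$ for ordinary smooth noise. Theorem 3.7 bounds the average error of the untruncated regression output and the worst-case error of the policy, but not the average error of the policy.

Finally, our lower bounds concern kernels that are chosen without seeing the rewards. They do not apply to learned features, such as those of deep sets trained outside the kernel regime.

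## A Topological and Hilbert Space Facts

**Stable values.** Let $Y$ be a compact metric space of dimension at least three. There are a continuous map $f:Y\to\mathbb R^3$, a point $z_0$ and a number $\delta>0$ such that every continuous $g$ with $\|g-f\|_\infty<2\delta$ takes the value $z_0$ (Hurewicz and Wallman, 1941, Theorem VI 2). Applying this to translates of $g$ shows that, if $\|g-f\|_\infty<\delta$, then $g(Y)$ contains the ball of radius $\delta$ about $z_0$.

**Sections.** A continuous surjection between compact metric spaces has a Borel right inverse (Parthasarathy, 1967, Theorem I.4.2).

**Feature maps.** A continuous map $\Phi$ from $\mathcal X$ to the unit ball of a Hilbert space defines the kernel $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. It satisfies $\|\langle u,\Phi(\cdot)\rangle\|_K\le\|u\|$. Every kernel arises in this way from $\Phi(x)=K(\cdot,x)$.

**Trace inequality.** Let $(Z,\omega)$ be a finite measure space, and let $\Phi$ be a measurable map from $Z$ to the unit ball of a separable Hilbert space. Let $W:L_2(\omega)\to L_2(\omega')$ be a bounded integral operator with a bounded, possibly complex, integral kernel. Applying $W$ to each coordinate of $\Phi$ in an orthonormal basis and summing gives
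$$
\int\|W\Phi\|^2\,\mathrm d\omega'\le\|W\|^2\,\omega(Z).\tag{A.1}
$$

## B Proof of Main Results

When $|\mathcal S|=D+1$, we label the states $0,\dots,D$ and identify $p$ with $z=(p(1),\dots,p(D))\in\mathbb R^D$.

### B.1 Proof of Proposition 2.3

Let $\Phi$ be the feature map of the given kernel, and put $\bar\Phi(p,a)=\int\Phi(s,a)\,p^{\otimes N}(\mathrm ds)$. This map is continuous and has norm at most one. If the agents are drawn independently from $p$, their next states are independent with law $pP_a$. So if $\langle u,\Phi(s,a)\rangle=\mathbb E[V_w(M')\mid s,a]$ for all $(s,a)$, then $\langle u,\bar\Phi\rangle=(B_NV_w)\circ F$. Hence $R_N\le R$. ∎

### B.2 Proof of Theorem 3.1

The following lemma also yields the lower bound in Theorem 3.3.

**Lemma B.1 (Cost of Kinks).** Let $D\ge3$ and let $\mathcal B\subset\mathbb R^D$ be an open ball. Let $U\subset\mathbb S^{D-1}\times\mathbb R$ be a nonempty open set such that the hyperplane $\{v\cdot z=t\}$ meets $\mathcal B$ for each $(v,t)\in U$. There are $c>0$ and $N_0$, depending only on $\mathcal B$ and $U$, with the following property.

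Let $\Phi$ be a measurable map from $\mathcal B$ to the unit ball of a separable Hilbert space. Let $f_{v,t}(z)=\langle u_{v,t},\Phi(z)\rangle$ be jointly measurable in $(v,t,z)$, with $\|u_{v,t}\|\le R$ on $U$. If $N\ge N_0$ and
$$
\int_{\{t:(v,t)\in U\}}\bigl|f_{v,t}(z)-(v\cdot z-t)_+\bigr|\,\mathrm dt\le\frac1N\quad\text{for all }v\text{ and }z,\tag{B.1}
$$
then $R\ge c\rho_D(N)$.

*Proof.* The argument is in §C.1. ∎

**Part (i).** Suppose that $\mathcal H(K)$ is closed and universal, and that $\dim\mathcal P\ge3$. We have $TQ-T0=\gamma V_Q\circ F$, and $Q\mapsto V_Q$ is positively homogeneous. Therefore
$$
V_Q\circ F\in\mathcal H(K)\quad\text{for all }Q\in\mathcal H(K).\tag{B.2}
$$

Take $f:\mathcal P\to\mathbb R^3$, $z_0$ and $\delta$ from §A. We may assume that $z_0=e_1=(1,0,0)$ and $\delta\le1/4$. Extend $f$ continuously to $\mathcal M$. For $\eta\le1/6$, universality gives functions $Q^0,\dots,Q^3\in\mathcal H(K)$ such that:

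- $Q^0$ is uniformly within $\eta$ of the function equal to $0$ for action $0$, to $1$ for action $1$, and to $-1$ for all other actions;
- for $i=1,2,3$, $Q^i$ is uniformly within $\eta$ of $f_i(p)\mathbf 1\{a=1\}$.

Put $g_i=Q^i(\cdot,1)-Q^i(\cdot,0)$ and $g=(g_1,g_2,g_3)$. Then $g_0\ge1/2$. Fix $\eta$ so small that $\|g/g_0-f\|_\infty<\delta$. The image of $(g/g_0)\circ F$ then contains the open ball $\mathcal B$ of radius $\delta$ about $e_1$. Let $\iota:\mathcal B\to\mathcal X$ be a Borel right inverse of this map.

For $|v-e_1|\le\delta/4$, let $Q^v=\sum_{i=1}^3v_iQ^i$. The functions $Q^0$ and $Q^0\pm Q^v$ are at least $-3\eta$ at action $0$, and at most $-1+3\eta$ at actions outside $\{0,1\}$. Their maxima are thus attained in $\{0,1\}$. Using $2\max\{x,y\}=x+y+|x-y|$, we get
$$
V_{Q^0+Q^v}+V_{Q^0-Q^v}-2V_{Q^0}=\frac{|g_0+v\cdot g|+|g_0-v\cdot g|}2-g_0=(|v\cdot g|-g_0)_+ .
$$
By (B.2), the function $h_v=(|v\cdot g|-g_0)_+\circ F$ belongs to $\mathcal H(K)$.

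Closed balls of an RKHS are weakly compact, and hence closed under pointwise limits. The sets $\{v:\|h_v\|_K\le j\}$, $j\in\mathbb N$, are therefore closed. By Baire's theorem, one of them contains a nonempty open set $O$.

Put $\Phi(z)=K(\cdot,\iota(z))/(2g_0(F(\iota(z))))$, so that $\|\Phi\|\le1$. For $v\in O$ and $z\in\mathcal B$ we have $v\cdot z>0$, and so
$$
\langle h_v,\Phi(z)\rangle=\tfrac12(v\cdot z-1)_+ .
$$
The hyperplane $\{v\cdot z=1\}$ lies at distance $|v_1-1|/|v|<\delta$ from $e_1$, so it meets $\mathcal B$. The set $U=\{(v/|v|,1/|v|):v\in O\}$ is open. The vectors $2h_v/|v|$ are uniformly bounded and represent the corresponding kinks exactly, so (B.1) holds for every $N$. Lemma B.1 with $D=3$ then bounds $\log N$ by a constant for all large $N$, which is impossible.

**Part (ii).** Let $D=|\mathcal S|-1\le2$. Since $5/4>D/2$, the Sobolev space $H^{5/4}(\mathbb R^D)$ is an RKHS with a bounded continuous Matérn kernel. Let $K$ be this kernel, restricted to the simplex, normalized, and multiplied by $\mathbf 1\{a=a'\}$. Its RKHS contains every function that is polynomial in $p$ for each action, so $K$ is universal.

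We use the bound $\||u|\|_{H^s}\le C\|u\|_{H^s}$, valid for $1<s<3/2$ (Bourdaud and Meyer, 1991; see Musina and Nazarov, 2017, §1). Applied to the minimal extensions of the functions $Q(\cdot,a)$, it shows that $V_Q$ has an extension of $H^{5/4}$ norm at most $C\|Q\|_K$. Composition with a smooth diffeomorphism, followed by multiplication by a smooth compactly supported cutoff, is bounded on $H^{5/4}$. Taking a cutoff equal to one on the simplex gives $\|V_Q\circ F\|_K\le C\|Q\|_K$. Since $r\in\mathcal H(K)$, the claim follows. ∎

### B.3 Proof of Theorem 3.3

**Lower bound.** The reward $w\equiv1$ gives $R_N\ge1$. This settles the case $D\le2$ and all bounded $N$.

Let $D\ge3$, and let $K$ be a kernel for which the supremum in the definition of $R_N$ is a finite number $R$. Take an open ball $\mathcal B\subset\mathcal P$ and a Borel right inverse $\iota$ of $F$, and put $\Phi(z)=K(\cdot,\iota(z))$. Let $U$ consist of all $(v,t)$ whose hyperplane meets $\mathcal B$. For these, $|t|\le1$.

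With $v_0=0$, set $w(j,1)=(v_j-t)/2$, and set $w=0$ for the other actions. Then $w\in\mathcal W$ and $V_w(z)=(v\cdot z-t)_+/2$. Writing $\hat z_N$ for the empirical distribution of $N$ draws from $z$, we obtain
$$
f_{v,t}(z):=\mathbb E(v\cdot\hat z_N-t)_+=\langle u_{v,t},\Phi(z)\rangle,\qquad\|u_{v,t}\|\le2R.
$$
Jensen's inequality gives $f_{v,t}(z)\ge(v\cdot z-t)_+$, and Fubini's theorem gives
$$
\int_{\mathbb R}\bigl(f_{v,t}(z)-(v\cdot z-t)_+\bigr)\,\mathrm dt=\tfrac12\operatorname{Var}(v\cdot\hat z_N)\le\frac1{2N}.
$$
Lemma B.1 yields $2R\ge c\rho_D(N)$.

**Upper bound.** Let $\mathcal E_M$ be the set of empirical distributions of $M$ agents, and let $\pi_M$ be the uniform distribution on it. Define $\phi_M(q)\in L_2(\pi_M)$ by
$$
\phi_M(q)(y)=|\mathcal E_M|\,\mathbb P(\hat q_M=y).
$$
Then $\langle G,\phi_M(q)\rangle=B_MG(q)$.

For $M'\le M$ and $y\in\mathcal E_M$, let $y'$ be the empirical distribution of $M'$ agents drawn without replacement from the $M$ agents of $y$. Put $G_{M',M}(y)=\mathbb EV(y')-V(y)$. A random subsample of an independent sample is again an independent sample, so
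$$
B_MG_{M',M}=B_{M'}V-B_MV.\tag{B.3}
$$

**Lemma B.2 (Level Estimates).** Under Assumption 3.2, $\|\phi_M(q)\|\le C_1M^{D/4}$ for all $q\in\mathcal P$ and $M\ge1$. If $V$ is convex and $1$-Lipschitz with $|V|\le1$, and $M/2\le M'\le M$, then $\|G_{M',M}\|_{\pi_M}\le CM^{-3/4}$.

*Proof.* The argument is in §C.2. ∎

Let $M_j=\min\{2^j,N\}$ for $0\le j\le\lceil\log_2N\rceil$. Put $G_0=V$ and $G_j=-G_{M_{j-1},M_j}$ for $j\ge1$. By (B.3), $B_NV=\sum_jB_{M_j}G_j$. Let $\beta_j=M_j^{(D-3)/4}$ and $\Sigma=\sum_j\beta_j$, so that $\Sigma\le C\rho_D(N)$. Define
$$
\Phi(x)=\bigoplus_j\sqrt{\frac{\beta_j}\Sigma}\,\frac{\phi_{M_j}(F(x))}{C_1M_j^{D/4}},\qquad u=\bigoplus_j\sqrt{\frac\Sigma{\beta_j}}\,C_1M_j^{D/4}\,G_j .
$$
The map $\Phi$ is continuous, does not depend on $V$, and has norm at most one. Moreover, $\langle u,\Phi\rangle=(B_NV)\circ F$ and
$$
\|u\|^2\le C\sum_j\frac\Sigma{\beta_j}\beta_j^2=C\Sigma^2 .
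$$
This proves the second claim of the theorem. Each $V_w$ is convex, bounded by one and $2\sqrt D$-Lipschitz, so $R_N\le C\rho_D(N)$. ∎

### B.4 Proof of Theorems 3.5 and 3.6

**The reachable set.** We claim that
$$
\mathcal P=\{\varphi*p:p\in\mathcal M\}.\tag{B.4}
$$
The inclusion $\subseteq$ is clear. For the converse, the map $(s,p)\mapsto(b(s,0,p),p)$ is a continuous bijection of a compact metric space, so its inverse is continuous. Fix $p'\in\mathcal M$. The map that sends $p$ to the image of $p'$ under $b(\cdot,0,p)^{-1}$ is then continuous on the compact convex set $\mathcal M$. By the Schauder–Tychonoff theorem it has a fixed point $p$, and $F(p,0)=\varphi*p'$.

Since $\hat\varphi$ has no zeros, (B.4) shows that $\mathcal P$ is convex and infinite-dimensional.

**Upper bounds.** Since $\hat\varphi$ is square summable, the map $p\mapsto\varphi*p$ is continuous from $\mathcal M$ to $L_2$. Hence $F$ is continuous into $L_2$. Let $q_1,\dots,q_M\in\mathcal P$ be a smallest $\delta$-net of $\mathcal P$ in $L_2$. Define
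$$
\pi=\frac1M\sum_{i=1}^Mq_i^{\otimes N},\qquad\phi(q)=\frac{\mathrm dq^{\otimes N}}{\mathrm d\pi}\in L_2(\pi).
$$
All densities in $\mathcal P$ are at least $\varphi_{\min}$, so $\phi\circ F$ is continuous. If $\|q-q_i\|_2\le\delta$, then
$$
\|\phi(q)\|^2\le M\Bigl(\int\frac{q^2}{q_i}\Bigr)^N\le M\exp(N\delta^2/\varphi_{\min}).
$$
Regard $V$ as a function on $\mathcal S^N$ through the empirical distribution. Then $B_NV(q)=\langle V,\phi(q)\rangle$ and $\|V\|_\pi\le\|V\|_\infty$. Normalizing $\phi\circ F$ gives a kernel with
$$
\|(B_NV)\circ F\|_K\le\exp\bigl(\tfrac12\log M+CN\delta^2\bigr)\|V\|_\infty.\tag{B.5}
$$

For ordinary smooth noise, $\|\varphi*(p-p')\|_2\le C\|p-p'\|_{H^{-\beta}}$. Probability measures form a bounded subset of the Besov space $B^0_{1,\infty}$. For $\beta>d/2$, the $j$-th entropy number of the embedding $B^0_{1,\infty}\to H^{-\beta}$ is $O(j^{-\beta/d})$ (Edmunds and Triebel, 1996, §3.3, transferred to the torus by a partition of unity). Thus $\log M\le C\delta^{-d/\beta}$, and we take $\delta=N^{-\beta/(2\beta+d)}$.

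For Gaussian noise, take $\delta=N^{-1/2}$. The frequencies with $|k|>C\sqrt{\log N}$ contribute at most $\delta/4$ to the $L_2$ norm of any element of $\mathcal P$. The remaining coefficients lie in a bounded subset of a Euclidean space of dimension $O((\log N)^{d/2})$. Thus $\log M\le C(\log N)^{1+d/2}$.

In both cases the exponent in (B.5) is at most $C\ell(N)$, which proves the upper bound in Theorem 3.5. For Theorem 3.6, note that
$$
|B_NV_w(q)-V_w(q)|\le\sum_{a\in\mathcal A}\mathbb E\,|r_w(\hat q_N,a)-r_w(q,a)|\le|\mathcal A|/\sqrt N .
$$
Hence $R(\varepsilon)\le R_N$ for $N=\lceil|\mathcal A|^2/\varepsilon^2\rceil$.

**Lower bounds.** We use the following lemma.

**Lemma B.3 (Cubes of Populations).** Suppose that Assumption 3.4 holds. Let $\Lambda,L\ge1$ be integers, and put $J=((2\Lambda+1)^d-1)/2$ and $\tau=\min_{|k|_\infty\le\Lambda}|\hat\varphi(k)|$. Assume that
$$
JL^2\le N\tau^2,\qquad J^2L^2\le10^{-3}N.\tag{B.6}
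$$
Put $\Gamma=C_0N^{m+1}$, where $C_0\ge1$ is a sufficiently large constant depending on $d$ and $m$. Then
$$
R_N\ge\frac{(2L+1)^{J/2}e^{-60J}}{14\Gamma^2},\qquad R(\varepsilon)\ge\frac{(2L+1)^{J/2}}{14\Gamma^2}\quad\text{if }\varepsilon\le\frac1{14\Gamma^2}.
$$

*Proof.* The argument is in §C.3. ∎

For ordinary smooth noise, take $L=\lceil e^{122}\rceil$ and $\Lambda=\lfloor cN^{1/(2\beta+d)}\rfloor$. The first condition in (B.6) holds if $c$ is small. The second holds for large $N$ because $2d<2\beta+d$. We get $\log R_N\ge J-C\log N$, with $J\asymp\ell(N)$.

For Gaussian noise, take $L=\lfloor N^{1/8}\rfloor$ and $\Lambda=\lfloor c\sqrt{\log N}\rfloor$, with $c$ so small that $\tau\ge N^{-1/4}$. Then (B.6) holds for large $N$. We get $\log R_N\ge cJ\log N-C\log N$, with $J\asymp(\log N)^{d/2}$.

This completes the proof of Theorem 3.5. For Theorem 3.6, make the same choices with $N=\lfloor\varepsilon^{-1/(2m+3)}\rfloor$. For small $\varepsilon$ we have $14\Gamma^2\varepsilon\le14C_0^2/N\le1$. The second bound of the lemma then gives $\log R(\varepsilon)\ge c\ell(N)$. ∎

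### B.5 Proof of Theorem 3.7

**Populations.** For binary words $\sigma$, define $y_\emptyset=1/2$ and $y_{\sigma a}=(y_\sigma+2a)/3$. The point $y_\sigma$ is the midpoint of a gap of the middle-thirds Cantor set. This gap has length $3^{-|\sigma|-1}$, and distinct words give disjoint gaps.

For $h\ge1$, put $J=2^h-1$. Split $[0,1]$ into $2J$ equal intervals $I_{j,e}$, with $1\le j\le J$ and $e\in\{0,1\}$. For $\theta\in\{0,1\}^J$, let $p_\theta$ be uniform on the union of the middle thirds of the intervals $I_{j,\theta_j}$. Put $P_{\theta,\sigma}=p_\theta\otimes\delta_{y_\sigma}$. Action $a$ sends $P_{\theta,\sigma}$ to $P_{\theta,\sigma a}$.

Under $\nu$, the action is uniform and independent of the population. With probability $1/2$, the population is a point mass at a uniform point of $\mathcal S$. Otherwise it is $P_{\theta,\sigma}$, drawn as follows. The level $h$ has probability $2^{-h}$, and $\theta$ is uniform. Independently, $\sigma$ has length $t\ge0$ with probability proportional to $(t+1)^{-2}$, and it is uniform given its length.

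**Rewards.** Fix the smallest $h$ with $2^J\ge2(n+1)^3$, so that $2^h\le C\log n$. For $|\sigma|=h$, put $k_\sigma=\sum_{i=1}^h\sigma_i2^{i-1}$. These numbers run through $\{0,\dots,J\}$, and $k_\sigma$ has the parity of the first letter $\sigma_1$.

Choose smooth functions $\eta_\sigma$ supported in the gap of $\sigma$, with $\eta_\sigma(y_\sigma)=1$ and with $i$-th derivative at most $C3^{hi}$ in absolute value for $i\le m$. For $u\in\{0,1\}^J$, choose a smooth function $g_u$ that equals $u_je$ on the middle third of $I_{j,e}$, with $i$-th derivative at most $CJ^i$ in absolute value for $i\le m$. Define
$$
w_u(x,y,a)=\epsilon\sum_{|\sigma|=h}\eta_\sigma(y)\bigl(2k_\sigma Jg_u(x)-k_\sigma^2\bigr),\qquad\epsilon=c\,4^{-h}3^{-hm}.
$$
The summands have disjoint supports, so $w_u\in\mathcal W$ when $c$ is small.

Write $z=u\cdot\theta\in\{0,\dots,J\}$, so that $\int g_u\,\mathrm dp_\theta=z/J$. Starting from $P_{\theta,\emptyset}$, the controller is rewarded only at time $h$. If its first $h$ actions spell $\sigma$, it receives $\epsilon(z^2-(z-k_\sigma)^2)$. The first action fixes the parity of $k_\sigma$. The smallest available value of $(z-k_\sigma)^2$ is then $0$ if this parity matches that of $z$, and $1$ otherwise. With $\Delta=\gamma^h\epsilon$ and $\chi_u(\theta)=(-1)^{u\cdot\theta}$, we obtain
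$$
Q^*(P_{\theta,\emptyset},0)-Q^*(P_{\theta,\emptyset},1)=\Delta\,\chi_u(\theta).\tag{B.7}
$$
Note that $\Delta\ge2^{-h/2}\Delta\ge c(\log n)^{-\alpha}$.

**Part (i).** The law of the observed states and actions does not depend on $u$. Fix one realization of them for all $u$. By the representer theorem, the minimizer in (2.1) lies in the span of the $n$ functions $K(\cdot,(\hat p_i,a_i))$, whatever the targets are. Under the reward $r_{w_u}$, put
$$
d_u(\theta)=Q_\kappa(P_{\theta,\emptyset},0)-Q_\kappa(P_{\theta,\emptyset},1).
$$
All the functions $d_u$ lie in one space $E$ of dimension at most $n$.

The characters $\chi_u$ form an orthonormal basis for the uniform measure on $\{0,1\}^J$. If $\Pi$ is the orthogonal projection onto $E$, then $\sum_u\|\Pi\chi_u\|^2\le n$. Except for at most $2n$ values of $u$, we thus have $\|d_u-\Delta\chi_u\|^2\ge\Delta^2/2$. The measure $\nu$ dominates $c2^{-h}$ times the uniform measure on the pairs $(P_{\theta,\emptyset},a)$. By (B.7), these $u$ satisfy $\|Q_\kappa-Q^*\|_\nu\ge c2^{-h/2}\Delta$.

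Next, suppose that $\pi_\kappa$ takes the optimal action at every $P_{\theta,\emptyset}$ for $k\ge1$ values of $u$. For such $u$, we have $d_u\ge0$ exactly where $\chi_u=1$. Adding a small positive constant to each such $d_u$ gives a matrix of rank at most $n+1$, with nonzero entries whose signs are $\chi_u(\theta)$.

Forster (2002) proves that a real matrix with strict sign pattern $H\in\{\pm1\}^{k\times l}$ has rank at least $\sqrt{kl}/\|H\|_{\mathrm{op}}$. Here $l=2^J$ and the rows of $H$ are orthogonal, so $\|H\|_{\mathrm{op}}=2^{J/2}$. Hence $k\le(n+1)^2$. For every other $u$, the policy errs at some $P_{\theta,\emptyset}$, and (B.7) gives $\|V^*-V^{\pi_\kappa}\|_\infty\ge\Delta$. This step does not use the form of $\nu$.

For each realization, at most $2(n+1)^2$ values of $u$ escape one of the two bounds. Averaging over $u$, some $u$ escapes with probability at most $2(n+1)^2/2^J\le1/n$.

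Equation (B.7) is unchanged if $p_\theta$ is replaced by $J$ agents at the midpoints of the intervals $I_{j,\theta_j}$. For any $h$ and $n$, the same count shows that the average probability of an error below $\Delta$ is at most $(n+1)^2/2^J$. This proves the remark after the theorem.

**Part (ii).** Keep the tuples in which the first two observed agents have the same current state. The populations $P_{\theta,\sigma}$ have no atoms, so almost surely these tuples are exactly the point masses. Each one reveals a state $s_i$, an action $a_i$, the reward $w(s_i,a_i)$ and the successor of $s_i$.

We may assume that $n$ is large. Partition $\mathcal S$ into squares of area of order $\log n/n$, with a large implied constant. By a union bound, with probability at least $1-1/n$, every square contains a retained state for each action. Every state is then within $\delta=C\sqrt{\log n/n}$ of a retained state for each action.

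Define a fitted model that assigns to $(s,a)$ the reward and the successor of the nearest retained state with action $a$. The true motion is $1$-Lipschitz. Under any action sequence, the true and fitted trajectories of an agent are therefore within $t\delta$ at time $t$, and their rewards are within $\sqrt2(t+1)\delta$.

In both models, the optimal action-value function is a supremum of returns over action sequences. The fitted one, $\tilde Q$, thus satisfies
$$
\|\tilde Q-Q^*\|_\infty\le\sqrt2\,\delta/(1-\gamma)^2 .
$$
Its greedy policy loses at most $2\|\tilde Q-Q^*\|_\infty$ in $Q^*$ at each step. Its total loss is at most $2\|\tilde Q-Q^*\|_\infty/(1-\gamma)$. ∎

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma B.1

Let $\psi\ne0$ be a real even Schwartz function on $\mathbb R$ whose Fourier transform satisfies $0\le\hat\psi\le1$ and is supported in $\{1<|\xi|<2\}$. It is the second derivative of the Schwartz function with Fourier transform $-\hat\psi/\xi^2$. Integrating by parts gives
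$$
\int_0^\infty s\,\psi(s)\,\mathrm ds=-\frac1{2\pi}\int\frac{\hat\psi(\xi)}{\xi^2}\,\mathrm d\xi=:-c_\psi<0 .
$$
Put $\psi_j(s)=2^{j(D+1)/2}\psi(2^js)$. Fix a smooth function $\zeta$ with compact support in $\mathcal B$ and $0\le\zeta\le1$, which is positive at some point of a hyperplane from $U$. Define
$$
I_j=\int_U\int_{\mathcal B}\zeta(z)\,f_{v,t}(z)\,\psi_j(v\cdot z-t)\,\mathrm dz\,\mathrm dt\,\mathrm dv .
$$

**Bounding sums of $I_j$ from above.** Let $\mathcal J$ be a finite set of integers and let $\Psi=\sum_{j\in\mathcal J}\psi_j$. The functions $\hat\psi_j$ have disjoint supports, so $|\hat\Psi(\xi)|^2\le|\xi|^{D-1}$. For $g\in L_2(\mathcal B)$, put
$$
Wg(v,t)=\int_{\mathcal B} g(z)\Psi(v\cdot z-t)\,\mathrm dz .
$$
The Fourier transform of $Wg(v,\cdot)$ is $\hat g(\xi v)\hat\Psi(\xi)$. By Plancherel's theorem and polar coordinates,
$$
\int_{\mathbb S^{D-1}}\int_{\mathbb R}|Wg|^2\,\mathrm dt\,\mathrm dv\le\frac1{2\pi}\int_{\mathbb S^{D-1}}\int_{\mathbb R}|\hat g(\xi v)|^2|\xi|^{D-1}\,\mathrm d\xi\,\mathrm dv=C\|g\|_2^2 .
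$$
The constant does not depend on $\mathcal J$, and $U$ has finite measure. By the Cauchy–Schwarz inequality and (A.1),
$$
\Bigl|\sum_{j\in\mathcal J}I_j\Bigr|\le R\int_U\|W(\zeta\Phi)(v,t)\|\,\mathrm dt\,\mathrm dv\le CR.\tag{C.1}
$$

**Bounding each $I_j$ away from zero.** Let $Z_v(t)$ be the integral of $\zeta$ over the hyperplane $\{v\cdot z=t\}$. This function is nonnegative and continuous, and it is Lipschitz in $t$ uniformly in $v$. By the choice of $\zeta$, we have $Z_0:=\int_UZ_v(t)\,\mathrm dt\,\mathrm dv>0$.

If $f_{v,t}$ is replaced by the exact kink, the inner integral in $I_j$ becomes
$$
2^{j(D-3)/2}\int_0^\infty s\,\psi(s)\,Z_v(t+2^{-j}s)\,\mathrm ds=2^{j(D-3)/2}\bigl(-c_\psi Z_v(t)+O(2^{-j})\bigr).
$$
By (B.1), this replacement changes $I_j$ by at most $C\|\psi_j\|_\infty/N\le C2^{j(D+1)/2}/N$. Therefore
$$
I_j\le2^{j(D-3)/2}\bigl(-c_\psi Z_0+C2^{-j}+C4^j/N\bigr).
$$
There are thus constants $j_0$ and $c'>0$ such that $I_j\le-c\,2^{j(D-3)/2}$ whenever $j\ge j_0$ and $4^j\le c'N$. Let $\mathcal J$ be the set of these $j$. For large $N$, (C.1) gives
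$$
R\ge c\sum_{j\in\mathcal J}2^{j(D-3)/2}\ge c\rho_D(N).\qquad∎
$$

### C.2 Proof of Lemma B.2

**The features.** For $q\in\mathcal P$ and $\vartheta\in[-\pi,\pi]^D$, Assumption 3.2 gives
$$
\Bigl|q(0)+\sum_{j=1}^Dq(j)e^{i\vartheta_j}\Bigr|^2\le1-2\sum_{j=1}^Dq(0)q(j)(1-\cos\vartheta_j)\le e^{-c|\vartheta|^2}.
$$
By Fourier inversion, $\max_y\mathbb P(\hat q_M=y)\le CM^{-D/2}$. Since $|\mathcal E_M|=\binom{M+D}D\le CM^D$,
$$
\|\phi_M(q)\|^2=|\mathcal E_M|\sum_y\mathbb P(\hat q_M=y)^2\le CM^{D/2}.
$$

**The increments.** Write $G=G_{M',M}$. The subsample $y'$ has mean $y$, so $G\ge0$ by convexity. Sampling without replacement gives $\mathbb E|y'-y|^2\le1/M'$, so $G\le CM^{-1/2}$.

If $q$ is uniform on the simplex, then $\hat q_M$ has law $\pi_M$, by the Dirichlet integral. Integrating (B.3) over $q$ gives
$$
\int G\,\mathrm d\pi_M=\int V\,\mathrm d\pi_{M'}-\int V\,\mathrm d\pi_M.\tag{C.2}
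$$

The disjoint cubes $y+[0,1/M)^D$, for $y\in\mathcal E_M$, cover the simplex. Their total volume is $\binom{M+D}DM^{-D}\le(1+C/M)/D!$, while the simplex has volume $1/D!$. Round the coordinates of a uniform point of the simplex down to multiples of $1/M$. The law of the rounded point is then within $C/M$ of $\pi_M$ in total variation, and the rounding moves the point by at most $\sqrt D/M$.

Both integrals on the right of (C.2) are therefore within $C/M$ of the average of $V$ over the simplex. We conclude that
$$
\|G\|_{\pi_M}^2\le\|G\|_\infty\int G\,\mathrm d\pi_M\le CM^{-3/2}.\qquad∎
$$

### C.3 Proof of Lemma B.3

**A cube in the reachable set.** Let $\mathcal G$ be the regular grid on the torus with $2\Lambda+1$ points per axis. It has $2J+1$ points, which we label $x_0,x_1^\pm,\dots,x_J^\pm$. For $\theta\in[-1,1]^J$, define
$$
q_\theta=\varphi*\frac1{2J}\sum_{j=1}^J\bigl((1+\theta_j)\delta_{x_j^+}+(1-\theta_j)\delta_{x_j^-}\bigr).
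$$
By (B.4), $q_\theta\in\mathcal P$. Fix a kernel $K$ and a Borel right inverse $\iota$ of $F$, and put $\Phi(\theta)=K(\cdot,\iota(q_\theta))$.

Let $\mathbb E_\theta$ denote the uniform average over the cube. The functions $e_u(\theta)=e^{-i\pi u\cdot\theta}$, for $u\in\{-L,\dots,L\}^J$, are orthonormal. By (A.1), $\sum_u\|\mathbb E_\theta e_u\Phi\|^2\le1$. We can therefore fix $u$ with $\|\mathbb E_\theta e_u\Phi\|\le(2L+1)^{-J/2}$. Every $f\in\mathcal H(K)$ then satisfies
$$
\bigl|\mathbb E_\theta\,e_u(\theta)f(\iota(q_\theta))\bigr|\le(2L+1)^{-J/2}\|f\|_K.\tag{C.3}
$$
We now build a combination of backups that correlates with $e_u$.

**A statistic that reads $u\cdot\theta$.** Let $\mathcal T$ be the space of real trigonometric polynomials with frequencies $|k|_\infty\le\Lambda$. It has dimension $2J+1$. Discrete orthogonality gives
$$
\frac1{2J+1}\sum_{x\in\mathcal G}g(x+s)^2=\|g\|_2^2\quad\text{for all }g\in\mathcal T\text{ and }s\in\mathcal S.\tag{C.4}
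$$
In particular, elements of $\mathcal T$ can take arbitrary values on $\mathcal G$. The map $g\mapsto\mathbb E\,g(\cdot+\xi)$ is a bijection of $\mathcal T$, and its inverse has $L_2$ operator norm at most $1/\tau$. So there is $h\in\mathcal T$ with
$$
\mathbb E\,h(x_j^\pm+\xi)=\pm\pi Ju_j/N,\qquad\mathbb E\,h(x_0+\xi)=0 .
$$
By (C.4) and (B.6),
$$
\|h\|_2\le\frac{\pi JL}{N\tau}\le\pi\sqrt{J/N},\qquad\|h\|_\infty\le\sqrt{2J+1}\,\|h\|_2\le\frac12 .
$$
Each grid point has weight at most $1/J$ in the definition of $q_\theta$. Using (C.4) once more, we get
$$
\int h\,\mathrm dq_\theta=\frac{\pi\,u\cdot\theta}N,\qquad\int h^2\,\mathrm dq_\theta\le\frac{2J+1}J\|h\|_2^2\le\frac{30J}N.\tag{C.5}
$$
Since $\Lambda\le N$, Bernstein's inequality and the chain rule show that $Nh$ and $N\arcsin h$ are bounded by $\Gamma$, together with their derivatives of order at most $m$, if $C_0$ is large enough.

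**Exponentials as combinations of kinks.** Let $g$ be either $h$ or $\arcsin h$, and define $E_g(p)=\exp(iN\int g\,\mathrm dp)$. Put $z(p)=\int Ng/(2\Gamma)\,\mathrm dp\in[-\frac12,\frac12]$. Taylor's formula for $z\mapsto e^{2i\Gamma z}$ at $-\frac12$ gives
$$
E_g=e^{-i\Gamma}+2i\Gamma e^{-i\Gamma}\bigl(z+\tfrac12\bigr)_+-4\Gamma^2\int_{-1/2}^{1/2}e^{2i\Gamma t}(z-t)_+\,\mathrm dt.\tag{C.6}
$$
The constant function $1$ is $V_w$ for $w\equiv1$. For $|t|\le1/2$, the function $(z-t)_+$ is $V_w$ for the reward $w\in\mathcal W$ that equals $Ng/(2\Gamma)-t$ at action $1$ and zero at the other actions. Thus $E_g$ is a complex mixture of functions $V_w$, of total mass at most $1+2\Gamma+4\Gamma^2\le7\Gamma^2$.

**The bound on $R(\varepsilon)$.** Suppose that each $V_w\circ F$ is within $\varepsilon$ of a function of norm at most $R$. By (C.5), $e_u(\theta)E_h(q_\theta)=1$. Combining (C.3) with (C.6) gives
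$$
1\le7\Gamma^2\bigl((2L+1)^{-J/2}R+\varepsilon\bigr).
$$
This proves the second claim.

**The bound on $R_N$.** Suppose that $\|(B_NV_w)\circ F\|_K\le R$ for all $w\in\mathcal W$, and take $g=\arcsin h$. The observed agents are independent, so
$$
B_NE_g(q_\theta)=\Bigl(\int e^{ig}\,\mathrm dq_\theta\Bigr)^N=(1-x+iy)^N,
$$
where, by (C.5),
$$
x=\int\bigl(1-\sqrt{1-h^2}\bigr)\mathrm dq_\theta\in\Bigl[0,\frac{30J}N\Bigr],\qquad y=\frac{\pi\,u\cdot\theta}N .
$$
Since $x\le1/2$, the modulus of $B_NE_g(q_\theta)$ is at least $(1-x)^N\ge e^{-60J}$. Its phase is $N\arctan(y/(1-x))$. By (B.6), this differs from $Ny=\pi u\cdot\theta$ by at most
$$
N\bigl(2x|y|+3|y|^3\bigr)\le\frac{60\pi LJ^2}N+\frac{3\pi^3L^3J^3}{N^2}\le1 .
$$
Hence $\operatorname{Re}\bigl(e_u(\theta)B_NE_g(q_\theta)\bigr)\ge e^{-60J}/2$ for every $\theta$. Applying $B_N$ to (C.6) and using (C.3), we obtain
$$
\tfrac12e^{-60J}\le7\Gamma^2(2L+1)^{-J/2}R .
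$$
Since $K$ was arbitrary, the first claim follows. ∎
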